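# The Time Scales of Symmetric Relaxation Labeling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelillo proved that, for nonnegative symmetric compatibilities, the relaxation labeling algorithm of Rosenfeld, Hummel, and Zucker increases the average local consistency at every step. We strengthen this theorem under the same hypotheses. Once the supports are scaled to be at most one, the square roots of the increments have a sum bounded in terms of the numbers of objects and labels alone. Moreover, on a logarithmic time axis this sum is concentrated around a bounded number of instants. If the initial probabilities and the denominators of the updating rule are bounded below, it follows that an ε-consistent labeling is reached in a number of steps which, for fixed problem size, is polynomial in 1/ε. The estimate involves the data only through these lower bounds. For $n$ objects, a fixed number of labels, a uniform start and scaled compatibilities no smaller than ε, the worst-case number of steps is $(1/\varepsilon)^{2^{\Theta(n)}}$ once ε is exponentially small in $n$. The upper bounds extend to symmetric higher-order schemes, and to exponential weights with a small constant step in potential games.

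**Keywords:** relaxation labeling processes, approximate consistency, growth transformations, near-critical values, iteration complexity

## 1. Introduction

The nonlinear relaxation algorithm of Rosenfeld, Hummel and Zucker [1] began as a heuristic, and the theory of consistency of Hummel and Zucker [2] was built around a different procedure. Pelillo [3] connected the two. His main result [3, Theorem 5.1], obtained from the Baum-Eagon inequality [4], is that for nonnegative symmetric compatibilities the average local consistency strictly increases along every nonconstant orbit.

That result is qualitative. It does not say how much motion the increase permits, or when the labeling becomes nearly consistent. The second question is delicate because the algorithm is multiplicative. A label whose probability has become very small may have the best support for a long time without visible effect, so a nearly stationary labeling can be far from consistent.

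Much is known about the limit of an individual orbit. For one object, convergence is due to Lyubich, Maistrovskii and Ol'khovskii [5] and to Losert and Akin [6]. Palaiopanos, Panageas and Piliouras [7] used the Baum-Eagon inequality to prove convergence to equilibrium in congestion games with isolated fixed points. For the related entropic gradient method, Chen and So [8] recently proved convergence without isolation, by means of a Łojasiewicz inequality; see also Salek and Hayashi [9]. The rates obtained from such arguments are local. Their constants, and the time from which they apply, depend on the instance.

The closest work on worst-case behavior is that of Anagnostides, Panageas, Patris and Sandholm [10], who ask how many iterations regularized-leader methods, including exponential weights, need in potential games. They give an upper bound $\exp(O(1/\varepsilon^2))$ for a modified process, in which the players alternate and discard updates that gain too little. They also prove a lower bound exponential in the number of actions, and a doubly exponential one for fictitious play. For optimistic weights in zero-sum games, a payoff-independent polynomial bound in fixed dimension appears in [11]. We know of no earlier bound of this kind for unmodified relaxation labeling, or for unmodified exponential weights in potential games.

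Our main result, Theorem 5.2, is a quantitative form of Pelillo's theorem which is uniform over all compatibility matrices of a given size. Consider $n$ objects and $m$ labels, scale the supports to be at most one, and let $s_t^2$ be the gain in average local consistency at step $t$. We prove that $\sum_t s_t\le 2^{O(nm)}$. We also prove that every orbit has at most $2^{O(nm)}$ *burst times*, and that a stretch of the orbit separated from all of them by a factor $\theta$ contributes an amount which decays as a power of $\theta$. Zero compatibilities, boundary labelings and continua of fixed points are all allowed.

When the denominators stay away from zero, there are therefore long quiet periods, and in a quiet period a well-supported label has time to recover. From a strictly positive start, this gives a bound polynomial in $1/\varepsilon$ on the time needed to become $\varepsilon$-consistent (Theorem 6.1). For positive compatibilities the degree of the polynomial is at most exponential in $nm$, and we show that exponential growth in $n$ cannot be avoided.

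Several ideas are borrowed. Bounding lengths through the points of least gradient on each level set is the *talweg* method of Kurdyka [12] and D'Acunto and Kurdyka [13]; see Josz [14] for Euclidean gradient descent. The square-root passage from simplices to spheres is classical, and is combined with a Łojasiewicz inequality in [9]. Our slow example uses the accumulation of delays along an induced path of the cube, as in [10].

Section 2 fixes the notation. Section 3 refines Yomdin's estimate of near-critical values, and Section 4 proves the form of the Baum-Eagon inequality that we need. The two are combined in Section 5. Sections 6 and 7 contain the upper and lower bounds on the time to consistency, Section 8 treats other schemes, and Section 9 discusses what remains open.

## 2. Relaxation Labeling and Approximate Consistency

There are $n$ objects and $m\ge2$ labels, and $N=nm$. We write $a=(i,\lambda)$ for an object-label pair. Whenever $a$ and $i$ occur in the same expression, $i$ is the object of $a$. The space of labelings is
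$$\mathbb K=\Big\{p\in\mathbb R^N \;\Big|\; p_a\ge0,\ \sum_\lambda p_i(\lambda)=1\text{ for all } i\Big\}.$$
The compatibility matrix $R=(r_{ab})$ is always assumed nonnegative and symmetric. The supports, their means, and the average local consistency are
$$q_a=\sum_b r_{ab}p_b,\qquad k_i=\sum_\lambda p_i(\lambda)q_i(\lambda),\qquad A(p)=\sum_i k_i .$$
The relaxation operator is
$$(\mathcal Tp)_a=p_aq_a/k_i. \tag{1}$$
An *orbit* is a sequence $p^{(t+1)}=\mathcal Tp^{(t)}$, $t\geq 0$, along which all the denominators $k_i$ are positive. It suffices that they be positive at $t=0$ [3, Proposition 2.1].

Multiplying $R$ by a positive number does not change $\mathcal T$. We call $R$ *normalized* if $q_a\le1$ on $\mathbb K$ for all $a$. In that case $r_{ab}\le1$, so $q_a$ is 1-Lipschitz and $k_i$ is 2-Lipschitz for the $\ell_1$ norm. Hence
$$|(q_a-k_i)(p)-(q_a-k_i)(v)|\le3\|p-v\|_1,\qquad p,v\in\mathbb K. \tag{2}$$

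A labeling is consistent in the sense of [2] exactly when the nonnegative quantity
$$G(p)=\max_a\,(q_a-k_i)$$
vanishes. We call $G$ the *gap*, and say that $p$ is *$\varepsilon$-consistent* if $G(p)\le\varepsilon$.

Unmarked norms are Euclidean, square roots of vectors are taken componentwise, and the constants in $O(\cdot)$ are absolute.

## 3. Near-Critical Values of Polynomials

Let $\mathbb S\subset\mathbb R^N$ be the product of $n$ unit spheres of $\mathbb R^m$. For a real polynomial $f$, let $\operatorname{grad}f$ denote the component of $\nabla f$ tangent to $\mathbb S$. On the interval $I=f(\mathbb S)$ define
$$\phi(c)=\min\{\|\operatorname{grad}f(x)\| : x\in\mathbb S,\ f(x)=c\}.$$
Estimates going back to Yomdin [15] bound the measure of $\{\phi\le v\}$ by a constant multiple of $v$. The first two parts of the next theorem are versions of results in [12, 13]. The third says that Yomdin's bound can be close to sharp only near a bounded number of scales $v$.

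**Theorem 3.1.** *For $d\ge2$ there is an integer $D\le d^{O(N)}$ such that every real polynomial $f$ of degree at most $d$ has the following properties.*

1) *There is a set $E$ of at most $D$ points such that $\phi$ is monotone on each component of $I\setminus E$.*
2) $\int_I dc/\phi(c)\le D$.
3) *There is a nonempty set $\Sigma$ of at most $D$ positive numbers such that, for all $v>0$,*
$$\operatorname{meas}\{c\in I:\phi(c)\le v\}\le D\,v\,\omega(v)^{1/D},\qquad \omega(v)=\max_{\sigma\in\Sigma}\min\Big(\frac v\sigma,\frac\sigma v\Big).$$

We use two standard facts. Say that a set has *complexity at most* $B\ge2$ if it is described by a Boolean combination of sign conditions on at most $B$ real polynomials of degree at most $B$.

First, if a subset of $\mathbb R^{l+j}$ has complexity at most $B$, its projection to $\mathbb R^l$ has complexity at most $B^{O(jl)}$ [16, Theorem 14.16]. In particular, in a fixed number of variables, a set defined from a set of complexity $B$ by a fixed first-order formula has complexity $B^{O(1)}$.

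Second, after finitely many points are removed from its domain, a semialgebraic function on an interval is $C^1$, and either constant or strictly monotone, on each remaining interval [17, Chapters 3 and 7].

We also need an elementary lemma about plane curves.

**Lemma 3.2.** *Let $Q(\tau,w)$ be a nonzero real polynomial of degree at most $B$. There is a set $\Sigma_Q$ of at most $B^2$ positive numbers with the following property. For every $\Theta\ge1$, the set of $\tau\in[-1,1]$ for which $Q(\tau,\cdot)$ has a root $w>0$ satisfying $\max(w/\sigma,\sigma/w)\ge\Theta$ for all $\sigma\in\Sigma_Q$ has measure at most $36B^2\Theta^{-1/B}$.*

**Proof:** Write $Q=\sum_jQ_j(\tau)w^j$. Factor each nonzero $Q_j$ over $\mathbb C$ as $\alpha_j\prod(\tau-\zeta)$, and put $M_j=|\alpha_j|\prod\max(1,|\zeta|)$. Let $\Sigma_Q$ consist of the numbers $(M_l/M_j)^{1/(j-l)}$, where $j\ne l$ and $Q_j,Q_l\neq0$.

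Put $\eta=9\Theta^{-1/B}$. The claim is trivial if $\eta>1$, so suppose $\eta\le1$. Outside a set of measure at most $2\eta B(B+1)\le4B^2\eta$, the point $\tau\in[-1,1]$ is at distance at least $\eta$ from all the roots $\zeta$. For such $\tau$, each ratio $|\tau-\zeta|/\max(1,|\zeta|)$ lies in $[\eta/2,2]$, and therefore
$$(\eta/2)^B\le|Q_j(\tau)|/M_j\le2^B.$$
Suppose $Q(\tau,w)=0$ with $w>0$. The two largest of the terms $|Q_j(\tau)|w^j$, say those with indices $j$ and $l$, then differ by a factor at most $B$. Thus $w^{j-l}M_j/M_l$ is within a factor $B(4/\eta)^B\le(8/\eta)^B<\Theta$ of 1. So $w$ is within a factor smaller than $\Theta$ of an element of $\Sigma_Q$. □

**Proof of Theorem 3.1:** We may assume that $I$ is not a point. Let $\mathbb S_c$ be the nonempty compact set on which $f=c$ and $\|\operatorname{grad}f\|=\phi(c)$. We first select a point of $\mathbb S_c$ without raising the complexity too much.

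For fixed $c$, the concave function $\xi\mapsto\min_{x\in \mathbb S_c}\xi\cdot x$ is differentiable almost everywhere, and where it is differentiable the minimizer is unique. By Fubini's theorem we can fix $\xi\in\mathbb R^N$ such that the minimizer is unique for almost every $c$. The exceptional set of $c$ is semialgebraic, hence finite.

For each coordinate $a$, consider
$$Z_a=\{(f(x),\ \|\operatorname{grad}f(x)\|,\ \xi\cdot x,\ x_a):x\in\mathbb S\}\subset\mathbb R^4.$$
The set $\mathbb S$ is given by one quartic equation, and on it $\|\operatorname{grad}f\|^2$ is a polynomial of degree at most $2d$. So $Z_a$ has complexity $d^{O(N)}$. The lexicographically least point of its fiber over $c$ has the form $(\phi(c),\ast,y_a(c))$. The graphs of $\phi$ and $y_a$ therefore have complexity $d^{O(N)}$. For all but finitely many $c$, the vector $y(c)=(y_a(c))_a$ is the unique minimizer above, and so belongs to $\mathbb S_c$.

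A set of complexity $B$ with empty interior lies in the zero set of a nonzero polynomial of degree at most $B^2$, namely the product of the nonzero polynomials describing it. We apply this remark twice.

Let $E$ consist of the endpoints of $I$ and of the points at which one of $\phi,y_1,\dots,y_N$ fails to be locally continuous and either constant or strictly monotone. For each function this is a finite set defined by a fixed formula. Thus $|E|\le d^{O(N)}$, and all these functions are continuous and monotone on each component of $I\setminus E$. This gives 1).

Likewise, the curve $\{(y_a(c),\phi(c)):c\in I\}$ lies in the zero set of a nonzero polynomial $Q_a$ of degree at most $B=d^{O(N)}$.

Differentiating $f(y(c))=c$ gives, with finitely many exceptions,
$$1\le\phi(c)\sum_a|y_a'(c)|. \tag{3}$$
On each component $\Omega$ of $I\setminus E$ we have $\int_\Omega|y_a'|\le2$, and 2) follows.

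Finally, let $\Sigma=\{1\}\cup\bigcup_a\Sigma_{Q_a}$. Fix $v$ and put $\omega=\omega(v)$. Every $w\in[v\sqrt\omega,v]$ differs from every element of $\Sigma$ by a factor at least $\omega^{-1/2}$. Separate the values $\phi<v\sqrt\omega$ from the others, substitute $\tau=y_a(c)$, and apply Lemma 3.2. This yields
$$\int_{\Omega\cap\{\phi\le v\}}\phi\,|y_a'|\,dc\le2v\sqrt\omega+36B^2v\,\omega^{1/(2B)}.$$
Summing over $a$ and $\Omega$ and using (3), we obtain 3). □

## 4. The Baum-Eagon Inequality with a Remainder

To apply Theorem 3.1 to a discrete process, we must find a point of small gradient on every level that the process jumps over. The estimate cannot involve lower bounds on the $k_i$, because an object with a small denominator may move a long way in one step. Define on $\mathbb K$
$$S(p)^2=\sum_a\big(\sqrt{p_aq_a}-\sqrt{p_ak_i}\big)^2.$$
When $p'=\mathcal Tp$ is defined,
$$S(p)^2=\sum_ik_i\big\|\sqrt{p_i'}-\sqrt{p_i}\big\|^2. \tag{4}$$
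The next proof keeps the remainder in the auxiliary-function argument of Baum et al. [18], and applies it along the segment studied by Baum and Sell [19].

**Lemma 4.1.** *Suppose that $p'=\mathcal Tp$ is defined. Then $A(p')-A(p)\ge2S(p)^2$. Moreover, for each $c\in[A(p),A(p')]$ there is $v\in\mathbb K$ with $A(v)=c$ and $S(v)\le4\sqrt{A(p')-A(p)}$.*

**Proof:** For $\alpha,\beta>0$, the inequality $\log x\le x-1$ at $x=\sqrt{\beta/\alpha}$ gives
$$\beta-\alpha\ge(\sqrt\beta-\sqrt\alpha)^2+\alpha\log(\beta/\alpha). \tag{5}$$
This also holds for $\alpha=0\le\beta$, if the last term is read as zero. Taking $\alpha=p'_a$ and $\beta=p_a$, and summing over the labels of object $i$, we get
$$\sum_\lambda p'_i(\lambda)\log\frac{p'_i(\lambda)}{p_i(\lambda)}\ge\big\|\sqrt{p_i'}-\sqrt{p_i}\big\|^2. \tag{6}$$

Let $v=(1-\eta)p+\eta p'$ with $0\le\eta\le1$, and put $\pi_{ab}(p)=r_{ab}p_ap_b$. If $\pi_{ab}(p)>0$, then $p'_a,p'_b>0$, so $\pi_{ab}(v)>0$. Sum (5) with $\alpha=\pi_{ab}(p)$ and $\beta=\pi_{ab}(v)$. By symmetry, the logarithmic terms add up to $2\sum_ak_ip_a'\log(v_a/p_a)$. By concavity, $\log(v_a/p_a)\ge\eta\log(p_a'/p_a)$. Using (4) and (6), we obtain
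$$A(v)-A(p)\ge\big\|\sqrt{\pi(v)}-\sqrt{\pi(p)}\big\|^2+2\eta S(p)^2. \tag{7}$$
The case $\eta=1$ is the first assertion.

Put $s=\sqrt{A(p')-A(p)}$ and choose $\eta$ so that $A(v)=c$. By (7), $\|\sqrt{\pi(v)}-\sqrt{\pi(p)}\|\le s$. The numbers $\sqrt{p_aq_a}$ are the norms of disjoint blocks of the vector $\sqrt\pi$, and the same is true of the numbers $\sqrt{k_i}$. So each of the vectors $(\sqrt{p_aq_a})_a$ and $(\sqrt{k_i})_i$ moves by at most $s$ when $p$ is replaced by $v$.

Since $v_a$ lies between $p_a$ and $p_a'$, the vector $(\sqrt{p_ak_i})_a$ moves by at most
$$s+\Big(\sum_ik_i(p)\|\sqrt{v_i}-\sqrt{p_i}\|^2\Big)^{1/2}\le s+S(p).$$
The triangle inequality now gives $S(v)\le2S(p)+2s\le4s$. □

Suppose that $R$ is normalized, and along an orbit put
$$s_t=\sqrt{A(p^{(t+1)})-A(p^{(t)})}.$$
Let $f(x)=A(x_1^2,\dots,x_N^2)$, a polynomial of degree at most four. At $x=\sqrt p$, the components of $\operatorname{grad}f$ are $4x_a(q_a-k_i)$. As $|q_a-k_i|\le2|\sqrt{q_a}-\sqrt{k_i}|$, we have $\|\operatorname{grad}f\|\le8S(p)$. Lemma 4.1 therefore gives
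$$\phi(c)\le32s_t\quad\text{whenever}\quad A(p^{(t)})\le c\le A(p^{(t+1)}). \tag{8}$$
If all the denominators at time $t$ are at least $\rho$, then (4) and the Cauchy-Schwarz inequality also give
$$\|p^{(t+1)}-p^{(t)}\|_1\le2\sqrt{n/\rho}\;s_t. \tag{9}$$

## 5. Relaxation Processes Move in Boundedly Many Bursts

Let $\mathcal B$ be a set of positive numbers and let $\theta\ge1$. We say that a range of integers $[t_0,t_1]$, with $1\le t_0\le t_1$, is *$\theta$-far from* $\mathcal B$ if the real interval $[t_0/\theta,\theta t_1]$ does not meet $\mathcal B$. The following lemma turns the exceptional gradient scales of Theorem 3.1 into exceptional time scales.

**Lemma 5.1.** *Let $f$ and $D$ be as in Theorem 3.1, and put $C_0=12D^2$. Let $c_0,c_1,\ldots\in I$ be strictly increasing, or strictly increasing up to some index and constant afterwards. Put $s_t=\sqrt{c_{t+1}-c_t}$, and suppose that, for some $\beta>0$, we have $\phi\le\beta s_t$ on $[c_t,c_{t+1}]$ for all $t$. Then $\sum_ts_t\le\beta D$. Moreover, there is a set $\mathcal B$ of at most $2D$ positive numbers such that every range $[t_0,t_1]$ which is $\theta$-far from $\mathcal B$ satisfies*
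$$\sum_{t=t_0}^{t_1}s_t\le\beta C_0\,\theta^{-1/C_0}.$$

**Proof:** If $s_t>0$, then $s_t=(c_{t+1}-c_t)/s_t\le\beta\int_{c_t}^{c_{t+1}}dc/\phi$. Hence $\sum_ts_t\le\beta D$. This also settles the second assertion for $\theta<3$.

Put $b=2\beta^2D$. Let $\mathcal B$ consist of the numbers $b/\sigma$ for $\sigma\in\Sigma$ and, for each $e\in E$, the first index $u$ with $c_u\ge e$, if it exists and is positive. Suppose that $\theta\ge3$, that $[t_0,t_1]$ is $\theta$-far from $\mathcal B$, and that $t\in[t_0,t_1]$. We claim that
$$c_{2t}-c_t\le D\,\frac bt\,\omega(b/t)^{1/D}. \tag{10}$$

We may assume $c_{2t}>c_t$, so that the sequence is strictly increasing up to index $t$. Since $[t/2,3t]$ misses $\mathcal B$, the interval $(c_{\lfloor t/2\rfloor},c_{3t}]$ misses $E$, and $\phi$ is monotone on it. Take $c\in[c_t,c_{2t}]$.

If $\phi$ is nonincreasing there, then $\phi(c)\le\phi(c_u)\le\beta s_u$ for $\lfloor t/2\rfloor<u\le t$. If it is nondecreasing, the same inequalities hold for $2t\le u\le3t$. In either case we can sum over at least $t/2$ indices, and we find $\phi(c)\,t/2\le\beta^2D$. So $\phi\le b/t$ on $[c_t,c_{2t}]$, and part 3) of Theorem 3.1 gives (10).

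By the Cauchy-Schwarz inequality and (10),
$$\sum_{u=t}^{2t-1}s_u\le\sqrt{t(c_{2t}-c_t)}\le\sqrt2\,\beta D\,\omega(b/t)^{1/(2D)}.$$
Apply this with $t=2^jt_0$ for $0\le j\le J$, where $J$ is the largest integer with $2^Jt_0\le t_1$. Each $b/\sigma$ lies outside $[t_0/\theta,\theta t_1]$, so
$$\omega(b/t)\le\theta^{-1}\max(2^{-j},2^{j-J}).$$
Since $\sum_{j\ge0}2^{-j/(2D)}\le4D$, the total is at most $8\sqrt2\,\beta D^2\theta^{-1/(2D)}$. □

We can now state the main result.

**Theorem 5.2.** *There is an integer $C\le2^{O(nm)}$, depending only on $n$ and $m$, with the following property. Let $R$ be nonnegative, symmetric and normalized, and let $\{p^{(t)}\}$ be any orbit. Then $A$ strictly increases until a fixed point is reached, and*
$$\sum_{t=0}^\infty\sqrt{A(p^{(t+1)})-A(p^{(t)})}\le C. \tag{11}$$
*Moreover, the orbit has a set $\mathcal B$ of at most $C$ positive numbers, its burst times, such that for every $\theta\ge1$ and every range $[t_0,t_1]$ which is $\theta$-far from $\mathcal B$,*
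$$\sum_{t=t_0}^{t_1}\sqrt{A(p^{(t+1)})-A(p^{(t)})}\le C\,\theta^{-1/C}. \tag{12}$$

**Proof:** Strict increase follows from Lemma 4.1 and (4). By (8), Lemma 5.1 applies to $c_t=A(p^{(t)})$ with $d=4$ and $\beta=32$. Take $C=32C_0$. □

The first assertion is Pelillo's theorem, and (11) and (12) require no further hypothesis. Combining them with (9) gives the following.

**Corollary 5.3.** *If in addition $k_i\ge\rho>0$ along the orbit for all $i$, then the orbit has $\ell_1$ length at most $2C\sqrt{n/\rho}$. It converges to a labeling $p^*$, and if $T\ge1$ exceeds all its burst times, then*
$$\|p^{(t)}-p^*\|_1\le2C\sqrt{n/\rho}\,(T/t)^{1/C},\qquad t\ge T.$$

Two examples explain the form of the theorem. In both, $n=1$, $m=2$, and $z=p_1(1)$ starts at $1/2$.

First let $r_{11}=(1+2\delta)/3$, $r_{12}=(1+\delta)/3$ and $r_{22}=1/3$. Then $A=(1+2\delta z)/3$, and each step adds $\delta z(1-z)/(1+2\delta z)$ to $z$. There are on the order of $1/\delta$ increments of $A$ of order $\delta^2$. Letting $\delta\to0$, we see that the square root in (11) cannot be replaced by any smaller power.

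Next let $r_{11}=1$, $r_{12}=1/2$ and $r_{22}=1-\delta$. As $\delta\to0$, the orbit stays near $z=1/2$ for arbitrarily long. It then passes through $[0.6,0.8]$, where $G\ge0.02$. So the *number* of bursts is bounded, but their *positions* are not. In particular, there is no time, common to all these matrices, after which the gap stays small.

## 6. The Time Needed to Approach Consistency

The last example shows that a uniform result has to allow for late episodes of inconsistency. When the supports are bounded below, there are only boundedly many such episodes, each of bounded duration on a logarithmic axis.

**Theorem 6.1.** *There are constants $C_1,C_2\le2^{O(nm)}$ and $C_3\le2^{2^{O(nm)}}$, depending only on $n$ and $m$, with the following property. Let $R$ be nonnegative, symmetric and normalized, let $\varepsilon,\rho\in(0,1]$, and consider an orbit with $p_a^{(0)}\ge e^{-H}$ for all $a$.*

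1) *Suppose that all supports are at least $\rho$ along the orbit, and put $W=(2/(\rho\varepsilon))^{C_1}$. Then every $t\ge H$ with $G(p^{(t)})>\varepsilon$ lies in one of the intervals $[T/W,TW]$, $T\in\mathcal B$. Consequently*
$$\sum_{t\ge H,\ G(p^{(t)})>\varepsilon}\frac1t\le C_2\log\frac2{\rho\varepsilon},$$
*and $p^{(t)}$ is $\varepsilon$-consistent for some $t\le\lceil H\rceil\,(2/(\rho\varepsilon))^{C_2}$.*

2) *Suppose only that all denominators $k_i$ are at least $\rho$ along the orbit. Then $p^{(t)}$ is $\varepsilon$-consistent for some $t\le(2\lceil H\rceil/(\rho\varepsilon))^{C_3}$.*

**Proof:** In both cases $k_i\ge\rho$. Note also that $H\ge\log m>0$. Put
$$\theta=\big(12C\sqrt{n/\rho}\,/\varepsilon\big)^C.$$
Let $t\ge H$ satisfy $G(p^{(t)})>\varepsilon$, and choose $a$ with $q_a-k_i>\varepsilon$ at time $t$.

Suppose that $[t,t']$ is $\theta$-far from $\mathcal B$. By (2), (9) and (12), we have $q_a-k_i\ge\varepsilon/2$ throughout this range. At each of its steps, $\log p_a$ then grows by at least $\log(1+\varepsilon/2)\ge\varepsilon/3$. Since $p_a$ never exceeds 1,
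$$(t'-t+1)\,\varepsilon/3\le\log(1/p_a^{(t)}). \tag{13}$$

In case 1), each step multiplies $p_a$ by at least $\rho$. The right side of (13) is therefore at most $H+t\log(1/\rho)\le t/\rho$, and (13) fails for $t'=\lfloor4t/(\rho\varepsilon)\rfloor$. So there is a burst time in $[t/\theta,4\theta t/(\rho\varepsilon)]$. This is the first assertion, once $C_1$ is chosen so that $W\ge4\theta/(\rho\varepsilon)$.

Each interval $[T/W,TW]$ contributes at most $1+2\log W$ to the harmonic sum. It also contains at most one of the $C+1$ integers $\lceil H\rceil(\lfloor W^2\rfloor+1)^j$, $0\le j\le C$. The other two assertions follow.

In case 2), no probability grows by more than a factor $1/\rho$ in one step, and hence no support does. Since $q_a^{(t)}\ge\rho$, we have $q_a^{(u)}\ge\rho^{t-u+1}$ for $u<t$. From $p_a^{(t)}\ge e^{-H}\prod_{u<t}q_a^{(u)}$ we get
$$\log(1/p_a^{(t)})\le H+2t^2\log(1/\rho)\le2t^2/\rho. \tag{14}$$
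Now (13) fails for $t'=\lfloor7t^2/(\rho\varepsilon)\rfloor$, so there is a burst time in $[t/\theta,7\theta t^2/(\rho\varepsilon)]$.

Let $t_0=\lceil H\rceil+\lceil7\theta^2/(\rho\varepsilon)\rceil$ and $t_{j+1}=t_j^3$. The intervals just described are pairwise disjoint for $t=t_0,\dots,t_C$. At one of these times, therefore, the labeling is $\varepsilon$-consistent. As $t_C=t_0^{3^C}$, this proves 2). □

The hypotheses can often be read off from $R$. Part 1) applies when all entries of $R$ are at least $\rho$. Part 2) allows zeros, and applies whenever the diagonal is positive, with $\rho=\min_ar_{aa}/m$.

For one object, which is the case of the discrete replicator equation, part 2) applies with $\rho=A(p^{(0)})$. If the largest entry of $R$ is 1 and the start is uniform, then $A(p^{(0)})\ge m^{-2}$. The resulting bound depends only on $m$ and $\varepsilon$.

## 7. The Exponential Constants are Necessary

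We now show that the constants in (11) and in part 1) of Theorem 6.1 must grow exponentially with $n$. Since our compatibilities are pairwise, we need a long induced path of the cube which can be described by quadratic functions. We obtain it from a train of wheels, each turning twice as fast as the one above it. A polynomial is called *multi-affine* if it has degree at most one in each variable.

**Lemma 7.1.** *For $h\ge1$ there are multi-affine polynomials $V_0,U_0$ of degree at most two in $8h$ variables, with coefficients of size $h^{O(1)}+O(1)$ and $2^{O(h)}$ respectively, such that the following hold. On $\{0,1\}^{8h}$, the values of $V_0$ are nonnegative integers. Its zeros there form an induced path of the cube with $2^{h+3}-8$ edges, starting at the origin. Along this path $U_0$ takes the values $0,1,2,\ldots$ in order.*

**Proof:** Consider wheels with positions $y_1,\dots,y_h\in\mathbb Z_8$, and fix $y_{h+1}=1$. Let $d_l=d(y_{l+1},y_l)$ be the representative of $y_l-2y_{l+1}$ in $\{-3,\dots,4\}$. Call the pair $(y_{l+1},y_l)$ *admissible* if $y_{l+1}$ is even and $d_l=0$, or if $y_{l+1}$ is odd and $|d_l|\le2$. A *state* is a configuration in which all $h$ pairs are admissible.

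An even wheel forces all lower wheels to be even and determines them. Below an odd wheel there are three even and two odd choices. The number of states therefore satisfies $\nu_h=3+2\nu_{h-1}$ with $\nu_0=1$, so $\nu_h=2^{h+2}-3$. Put $\psi(y)=\sum_l(2^l-1)d_l$.

A *move* leads from one state to another by advancing one wheel $l$ from a position $j$ to $j+1$. In a move, $y_{l+1}$ must be odd. Hence $d_l$ increases by one, starting from the unique element of $\{-2,-1,0,1\}$ congruent to $j-2$ modulo 4. If $l>1$, then $d_{l-1}$ goes from $0$ to $-2$ when $j$ is even, and from $2$ to $0$ when $j$ is odd. All these values depend only on $j$, and every move increases $\psi$ by $(2^l-1)-2(2^{l-1}-1)=1$.

Every state, except the unique one with $d_h=2$, admits a move. If all wheels are odd, advance wheel 1. Otherwise let $l$ be the highest even wheel. Advance wheel $l$ if $d_l\ne2$, and wheel $l+1$ if $d_l=2$.

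Starting from the state with $d_h=-2$, we thus obtain a chain of moves along which $\psi$ runs from $-2(2^h-1)$ to $2(2^h-1)$. The chain has $\nu_h$ states, so it contains all of them. In particular $\psi$ is injective, and the states and moves form a single path.

Now introduce bits $z_{l,j}$ marking position $j$ of wheel $l$. The bits $z_{h+1,j}$ are constants marking position 1. Put $\sigma_l=\sum_jz_{l,j}$. Let $V_0$ be the sum over $1\le l\le h$ of the following terms, with each $z_{l,j}^2$ replaced by $z_{l,j}$:

- $(\sigma_l-1)(\sigma_l-2)/2$;
- $z_{l,j}z_{l,j'}$ for each pair of distinct, non-neighboring positions $j,j'$;
- $z_{l+1,j'}z_{l,j}$ for each inadmissible pair $(j',j)$.

Then $V_0$ vanishes exactly when each wheel has one mark or two neighboring marks, and every selection of one mark per wheel is a state. Two doubly marked wheels would produce a cycle in the path of states, which is impossible. So the zeros of $V_0$ are the states and the moves. Two zeros differ in one bit exactly when one is a move and the other is an end of that move. This is an induced path with $2(\nu_h-1)$ edges.

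The polynomial $\Psi=\sum_l(2^l-1)\sum_{j',j}d(j',j)z_{l+1,j'}z_{l,j}$ equals $\psi$ at states. At a move of wheel $l$ from $j$ to $j+1$, the terms involving that wheel are summed over the two ends instead of being averaged. By the description of moves given above, the excess $\alpha_{l,j}$ over the average depends only on $l$ and $j$. Set $\alpha_{l,j}=0$ if no such move occurs, and put
$$U_0=2\Big(\Psi-\sum_{l,j}\alpha_{l,j}z_{l,j}z_{l,j+1}\Big)+4(2^h-1).$$
This takes the required values. Complementing some of the bits moves the first vertex to the origin. □

**Theorem 7.2.** *There is an absolute constant $\kappa$ with the following property. Let $n\ge9$, $m\ge2$, $h=\lfloor(n-1)/8\rfloor$ and $0<\varepsilon\le2^{-\kappa n}$. There is a normalized symmetric matrix $R$, with all entries at least $n^{-\kappa}$, for which the orbit of the uniform labeling is not $\varepsilon$-consistent at any time $t<\varepsilon^{-2^h}$. For this orbit, the sum in (11) is at least $n^{-\kappa}2^h$.*

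**Proof:** In this proof $O^*(x)$ denotes a quantity of absolute value at most $2^{O(n)}x$, and $y\lesssim x$ means $y\le2^{O(n)}x$. The parameter $\delta>0$ is at most $2^{-\kappa_0n}$, for a sufficiently large absolute constant $\kappa_0$.

*The instance.* Rename the bits of Lemma 7.1 as $z_1,\dots,z_{8h}$. Let $\Gamma=n^{O(1)}$ be a positive integer bounding the absolute values of the partial derivatives of $V_0-\delta U_0$ on the solid cube. Add a bit $z_0$ and put
$$V=V_0+8\Gamma(1-z_0)\sum_{i\ge1}z_i,\qquad U=U_0+z_0,\qquad F=\delta U-V.$$
The vertices at which $V=0$ form an induced path $v_0,\dots,v_L$ with $L=2^{h+3}-7$. Its first edge has direction 0, and $U(v_l)=l$. On the union $\Pi$ of its edges, $V$ vanishes and $U$ is the arc length.

Number the objects from 0 and put $z_i=p_i(1)$. Thus label 1 represents the bit 1, and the other labels represent the bit 0. Multiplying the terms of degree less than two by powers of $\sum_\lambda p_0(\lambda)=1$, write $F=p^T\Phi p$ on $\mathbb K$. Here $\Phi$ is symmetric and $|\Phi_{ab}|\le M$, with $1\le M\le n^{O(1)}$.

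Put $\gamma=1/(12Mn)$ and $M'=64\Gamma n/\gamma$. Let $r_{ab}=2\Phi_{ab}+4M$, with $M'$ added when $a$ and $b$ both belong to object 0. We work with this matrix and normalize it at the end, which divides it by $n^{O(1)}$. We have $A=2F+\text{const}$, $2Mn\le k_i\le6Mn$ for $i\ge1$, and $M'\le k_0\le n^{O(1)}$. Objects with $i>8h$ have equal supports for all their labels, never move, and will be ignored.

Let $X$ be a vector of independent bits with means $z_i$, and put $P_{i,b}=\Pr(X_i=b)$. Let $F_{i,b}$ and $V_{i,b}$ denote $F$ and $V$ with $z_i$ replaced by $b$. A label of object $i$ representing the bit $b$ has $q_a-k_i=F_{i,b}-F$. So one step acts by
$$P_{i,b}\mapsto P_{i,b}\big(1+(F_{i,b}-F)/k_i\big). \tag{15}$$

*Reaching the path.* Initially $z_i=1/m\le1/2$. While $z_0\le3/4$, we have $\partial_iF\le-1$ for $i\ge1$, so each step multiplies such a $z_i$ by at most $1-\gamma$. In the same step, $z_0$ grows by at most $(\delta+8\Gamma\sum_{i\ge1}z_i)/M'$.

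Let $t_*=\lceil\gamma^{-1}\log(1/\delta)\rceil$. Up to time $t_*$, these increments total at most $(\delta t_*+8\Gamma n/\gamma)/M'\le1/4$. By induction $z_0\le3/4$ for all $t\le t_*$, and at these times the gap is at least $(1-z_0)\partial_0F\ge\delta/4$. At time $t_*$ we have $z_i\le\delta$ for $i\ge1$, so $V\lesssim\delta$ and $U\le0.8$.

From now on $t\ge t_*$. Since $F$ is nondecreasing, $V\lesssim\delta$ at all these times, and the total remaining increase of $F$ is $O^*(\delta)$. Also
$$F_{i,b}-F=-V_{i,b}+O^*(\delta). \tag{16}$$
As $V_{i,b}\ge0$, every factor in (15) is at most $1+O^*(\delta)$. Hence $z$ moves by $O^*(\delta)$ per step.

*Staying near the path.* Let $w$ be a vertex nearest to $z$, and put $e_i=|z_i-w_i|\le1/2$. A vertex that differs from $w$ on a set $J$ of coordinates has probability at least $2^{-n}\prod_{i\in J}e_i$. Let $\nu$ be the largest probability of a vertex off the path. Since $V(z)=\mathbb E\,V(X)$, we have $\nu\le V\lesssim\nu$. In particular $w$ is on the path.

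Every square of the cube has a vertex off the path, so $e_ie_j\lesssim\delta$ for $i\ne j$. Moreover $e_i\lesssim\delta$ unless the neighbor of $w$ in direction $i$ is on the path. So $z$ is within $O^*(\sqrt\delta)$ of a point of $\Pi$ whose distance from $w$ along the path is at most $1/2$.

Shrinking $J$ does not decrease the probability of a vertex. By the remark about squares, $\nu$ is therefore attained at a vertex $x$ with $1\le|J|\le2$. Some $i\in J$ then has $e_i\lesssim\sqrt\nu$. For $b=x_i$ we have $P_{i,b}=e_i$ and $V_{i,b}\ge\nu/e_i$, so $V^{3/2}\lesssim P_{i,b}V_{i,b}^2$.

By Lemma 4.1, the next increment $\Delta F$ of $F$ satisfies $P_{i,b}(F_{i,b}-F)^2\lesssim\Delta F$. Together with (16), this gives
$$V^{3/2}\lesssim\Delta F+\delta^2. \tag{17}$$

*The orbit does not retreat.* Among the $\lceil\delta^{-3/4}\rceil$ steps starting at any time $t$, there is one, at time $u$ say, with $\Delta F\lesssim\delta^{7/4}$. By (17), $V(z^{(u)})\lesssim\delta^{7/6}$. For $t'\ge u$ we have $\delta U(z^{(t')})\ge F(z^{(t')})\ge F(z^{(u)})$, so $U(z^{(t')})\ge U(z^{(u)})-O^*(\delta^{1/6})$. Between $t$ and $u$, the value of $U$ varies by $O^*(\delta^{1/4})$. Therefore
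$$U(z^{(t')})\ge U(z^{(t)})-0.1\qquad\text{for all } t'\ge t\ge t_*. \tag{18}$$

*The gap stays large.* For $0\le l\le L-2$, let $t_l$ be the first time $t\ge t_*$ at which $U\ge l+1/2$. We claim that $\delta^2\lesssim G$ before time $t_{L-2}$. This is already known up to time $t_*$. At later times before $t_{L-2}$ we have $w=v_l$ for some $l<L$. Put $g_i=F_{i,w_i}-F_{i,1-w_i}=-\partial F/\partial e_i$. The definition of the gap gives
$$e_ig_i\le G,\qquad -g_i\le2G.$$

If direction $i$ leads from $w$ off the path, then $V_{i,1-w_i}\ge2^{-n}$ and $V_{i,w_i}\le2V\lesssim\delta$. So $g_i\ge2^{-n-1}$ and $e_i\lesssim G$.

Denote the backward and forward directions at $w$ by $-$ and $+$. On the square they span,
$$F=\delta(l-e_-+e_+)-\alpha e_-e_+,$$
where $0\le\alpha\lesssim1$ because the fourth vertex is off the path. At $z$ we thus have
$$g_-=\delta+\alpha e_++O^*(G),\qquad g_+=-\delta+\alpha e_-+O^*(G).$$
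If $l=0$, the first equation is absent and $e_-=0$. Suppose that $G\le2^{-\kappa'n}\delta^2$ for a large absolute constant $\kappa'$. Then $e_-\le2G/\delta$, so $g_+\le-\delta/2$ and $G\ge\delta/4$. This contradiction proves the claim. By Theorem 6.1, all the times $t_l$ are consequently finite.

*The delays multiply.* Since the steps are small, $t_0<t_1<\dots<t_{L-2}$. Let $1\le l\le L-3$, and suppose that the edge from $v_{l+1}$ to $v_{l+2}$ sets bit $i$ to $b$. Three consecutive edges of an induced path have distinct directions. So bit $i$ equals $1-b$ at $v_{l-1},v_l,v_{l+1}$, and changing it at $v_l$ leaves the path.

For $t_{l-1}\le t<t_l$, (18) gives $l-0.6\le U<l+0.5$. As $z$ is close to $\Pi$, at these times
$$V_{i,b}\ge\Pr(X=v_l)\ge1/4,\qquad P_{i,b}<1/4.$$
By (15) and (16), $\log P_{i,b}$ loses at least $2^{-O(n)}$ at each of these steps. At time $t_{l+1}$, however, $z$ is close to the midpoint of the edge from $v_{l+1}$ to $v_{l+2}$, so $P_{i,b}\ge1/4$. The whole loss has been recovered, at a rate of at most $O^*(\delta)$ per step. Hence
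$$t_l-t_{l-1}\lesssim\delta\,(t_{l+1}-t_l).$$

*Conclusion.* After normalization, there is an absolute constant $\kappa_1\ge\kappa_0$ such that
$$G>2^{-\kappa_1n}\delta^2\ \text{ for } t<t_{L-2},\qquad t_{L-2}\ge(2^{-\kappa_1n}/\delta)^{L-3}.$$
Choose $\delta$ so that $2^{-\kappa_1n}\delta^2=\varepsilon$. If $\kappa\ge9\kappa_1$, this value of $\delta$ is allowed and $2^{-\kappa_1n}/\delta\ge\varepsilon^{-1/3}$. Since $L-3\ge3\cdot2^h$, we get $t_{L-2}\ge\varepsilon^{-2^h}$.

At the times $t_1,\dots,t_{L-2}$, the orbit is near the midpoints of successive edges. Its $\ell_1$ length is therefore at least $(L-3)/2\ge2^h$. The last assertion follows from (9), after increasing $\kappa$ if necessary. □

Theorems 6.1 and 7.2 together give the order of the worst-case exponent.

**Corollary 7.3.** *Let $\tau(n,m,\varepsilon)$ be the largest number of steps needed to reach an $\varepsilon$-consistent labeling from the uniform one, over all normalized symmetric matrices with entries at least $\varepsilon$. For $n\ge9$, $m\ge2$ and $0<\varepsilon\le2^{-\kappa n}$,*
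$$2^{\lfloor(n-1)/8\rfloor}\le\frac{\log\tau(n,m,\varepsilon)}{\log(1/\varepsilon)}\le2^{O(nm)}.$$

## 8. Higher-Order and Exponential Schemes

Consider nonnegative compatibilities $r_{a_1\dots a_K}$ of order $K\ge2$, with supports
$$q_a=\sum_{a_2,\dots,a_K}r_{aa_2\dots a_K}\,p_{a_2}\cdots p_{a_K}.$$
The symmetry condition of [3, Section 7] amounts to invariance of $r$ under cyclic shifts of its indices, and it gives $\nabla A=Kq$. We call $r$ normalized if the sum above is at most 1 even when its $K-1$ factors are taken from different labelings in $\mathbb K$. Again this is only a choice of scale.

**Theorem 8.1.** *Theorems 5.2 and 6.1 and Corollary 5.3 hold for nonnegative, cyclically symmetric, normalized compatibilities of order $K$, with $C,C_1,C_2\le K^{O(nm)}$ and $C_3\le2^{K^{O(nm)}}$.*

**Proof:** In Lemma 4.1, use $\pi_{a_1\dots a_K}=r_{a_1\dots a_K}p_{a_1}\cdots p_{a_K}$. By cyclic symmetry, each of its $K$ marginals is $(p_aq_a)_a$. So (7) holds with $K$ in place of 2, and the rest of that proof is unchanged.

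The polynomial $f$ now has degree at most $2K$, and $\|\operatorname{grad}f\|\le4KS$. Lemma 5.1 applies with $\beta=16K$, which gives Theorem 5.2 and Corollary 5.3.

In (2), the constant 3 becomes $2K-1$, so in the definition of $\theta$ we replace 12 by $8K$. In part 2) of Theorem 6.1, a support can grow by a factor at most $\rho^{-(K-1)}$ per step. The bound (14) becomes $Kt^2/\rho$, and we replace 7 by $3K+1$. Nothing else changes. □

Lemma 5.1 is not tied to the rule (1), and it also covers the exponential rule studied in [10]. Let $P$ be a real polynomial of degree at most $K$, where $K\geq2$, whose first and second partial derivatives are bounded by 1 in absolute value on $\mathbb K$. Put $q=\nabla P$, define $k_i$ and $G$ as before, and consider the simultaneous update
$$p_a'=p_ae^{\eta q_a}/Z_i,\qquad Z_i=\sum_\lambda p_i(\lambda)e^{\eta q_i(\lambda)}. \tag{19}$$

**Theorem 8.2.** *Let $P$ be as above, let $0<\eta\le1/n$ and $0<\varepsilon\le1$, and suppose that $p_a^{(0)}\ge e^{-H}$ for all $a$. Then the iteration (19) satisfies $G(p^{(t)})\le\varepsilon$ for some*
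$$t\le\lceil H/\eta\rceil\,(2/\varepsilon)^{K^{O(nm)}}.$$

**Proof:** Put $J=\eta\,q\cdot(p'-p)=\sum_a(p_a'-p_a)\log(p_a'/p_a)$. Pinsker's inequality, applied to each object, gives $J\ge\|p'-p\|_1^2/n$. By Taylor's formula,
$$s^2:=P(p')-P(p)\ge J/\eta-\tfrac12\|p'-p\|_1^2\ge J/(2\eta).$$
In particular $\|p'-p\|_1\le\sqrt{2n\eta}\,s$, and $P$ strictly increases except at fixed points.

Let $Y(p)^2=\sum_ap_a(q_a-k_i)^2$. This is the minimum of $\sum_ap_a(q_a-c_i)^2$ over all constants $c_i$. Since $|\log(p_a'/p_a)|\le2\eta\le2$, we have
$$J\ge e^{-2}\sum_ap_a\log^2(p_a'/p_a)\ge e^{-2}\eta^2Y(p)^2.$$
Every $v$ on the segment from $p$ to $p'$ satisfies $v\le e^2p$, and so
$$Y(v)\le eY(p)+\sqrt n\,\|p'-p\|_1\le12s/\sqrt\eta.$$
For $f(x)=P(x_1^2,\dots,x_N^2)$ we have $\|\operatorname{grad}f(\sqrt v)\|=2Y(v)$. Lemma 5.1 therefore applies with $\beta=24/\sqrt\eta$.

Over a range which is $\theta$-far from $\mathcal B$, the orbit thus has $\ell_1$ length at most $34\sqrt n\,C_0\theta^{-1/C_0}$. Choose $\theta$ so that this equals $\varepsilon/8$.

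Suppose that $q_a-k_i>\varepsilon$ at a time $t\ge H/\eta$, and that $[t,t']$ is $\theta$-far from $\mathcal B$. Inequality (2) remains valid, so $q_a-k_i\ge5\varepsilon/8$ throughout the range. Nonnegativity of relative entropy gives
$$\log Z_i\le\eta\sum_\lambda p_i'(\lambda)q_i(\lambda)\le\eta(k_i+\varepsilon/8).$$
So $\log p_a$ gains at least $\eta\varepsilon/2$ per step. But $\log(1/p_a^{(t)})\le H+2\eta t\le3\eta t$, which is a contradiction for $t'=\lfloor7t/\varepsilon\rfloor$. Hence $[t/\theta,7\theta t/\varepsilon]$ meets $\mathcal B$, and we conclude as in part 1) of Theorem 6.1. □

For a game with $n\geq2$ players, $m$ actions each, and an exact potential with values in $[-1,1]$, the multilinear extension of the potential satisfies the hypotheses with $K=n$. The rule (19) is then the usual multiplicative weights update, and $G\le\varepsilon$ defines an $\varepsilon$-Nash equilibrium. For this algorithm and games of fixed size, Theorem 8.2 answers the question of [10] with a payoff-independent bound polynomial in $1/\varepsilon$. Neither alternation nor lazy updating is needed.

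## 9. Summary and Discussion

For nonnegative symmetric compatibilities, the Liapunov function identified in [3] controls both the amount and the timing of the motion of a relaxation process. After normalization, the square roots of its increments have a uniformly bounded sum, and this sum is concentrated near a bounded number of time scales. If the initial probabilities and the denominators are bounded below, an approximately consistent labeling is reached in time polynomial in $1/\varepsilon$ for each fixed problem size.

For positive matrices and a fixed number of labels, the degree of this polynomial grows exponentially with the number of objects, and it must do so. The bounds therefore describe the worst case and are not estimates of typical running times. They do suggest testing the gap $G$ in a stopping rule, since small steps may only indicate an interval between bursts.

Three questions remain. Theorem 5.2 holds even when some denominators tend to zero, but we have no bound on the time to consistency in that case. We do not know whether the doubly exponential constant $C_3$ is necessary when $R$ has zeros. Finally, all our arguments use symmetry or a potential, and they give no information about arbitrary compatibilities.
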